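# The Inverse ISO Problem: Generic Identification of LQG Agents from Exact Clearing Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Kumar and Xie showed that an Independent System Operator (ISO) can dispatch linear quadratic Gaussian (LQG) agents optimally by clearing, in each period, a curve of present and future prices. No agent is asked for its model, cost or state. We ask what is learned by a bystander who sees the cleared prices and nothing else.

Suppose there are $M\ge10$ stable, controllable agents with a common state dimension $r\ge2$. Suppose also that $M$ and $r$ are known, prices are observed exactly, and the horizon is long enough. We prove that for almost every such economy, $2r+2$ consecutive price curves almost surely determine each agent's dynamics, its cost as a function of consumption, its state and its trades, up to relabeling and one common scale factor. The number of curves does not depend on $M$.

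Two further results, for an infinite horizon and independent Gaussian noises, mark the limits of this conclusion. For a generic economy of $M\ge2$ first-order agents, the law of the prices locally leaves exactly three of the $4M$ parameters undetermined. With no bound on the order, every stable rational price law of rank $M$ is generated by a family of economies with $M(M+3)/2$ parameters.

## I. Introduction

An ISO must balance generation and consumption among agents that do not wish to disclose how they operate. A generator's costs are commercially sensitive, and the state of a load says much about its owner.

For LQG agents, Singh, Kumar and Xie [1], [2] solved this problem by iterated bidding. In each period the ISO clears a price for every remaining period, and only the first trade is carried out. The outcome is as good as centralized control. Since no model or state is transmitted, the scheme is described in [1] as privacy preserving.

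One may expect the bids to leak something, but bids can be encrypted. The cleared prices are the public output of the market. They also look harmless, since each is a single number to which every agent has contributed.

This paper determines how much they disclose. Theorem 1 treats generic economies of at least ten agents with a known common order $r\ge2$, over a long horizon. There, $2r+2$ exact price curves identify everyone, up to labels and scale. The reason is that each revision of the curve is the response to a fresh shock, and a fresh shock cannot have changed any agent's past. This gives equations that each agent satisfies separately, in only $2r$ unknowns.

Theorems 2 and 3 concern the infinite-horizon law of the prices under independent Gaussian noises. Generic first-order agents have a hidden symmetry, which conceals two parameters besides the scale. Agents of unrestricted order cannot be identified.

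## II. System Model

We use the LQG model of [1]. An *economy* consists of $M$ agents of order $r$, and we put $n=Mr$.

1) *Agents.* Agent $j$ consumes $U_j(t)\in\mathbb R$, and its state $X_j(t)\in\mathbb R^r$ obeys
$$X_j(t+1)=A_jX_j(t)+B_j\big(U_j(t)+N_j(t)\big).$$
The pair $(A_j,B_j)$ is controllable, and $A_j$ has spectral radius less than one.

2) *Costs.* In period $t$ the agent incurs $\frac12X_j(t+1)^\top Q_jX_j(t+1)+\frac12R_jU_j(t)^2$, where $Q_j\ge0$ and $R_j>0$.

3) *Plans.* The *plan* of horizon $H\le\infty$ from a joint state $x$ minimizes the total noise-free cost over $0\le t<H$, subject to $\sum_ju_j(t)=0$. The multipliers $\lambda(t)$ of these constraints form its *price curve*.

4) *Bidding.* At each time $s<T\le\infty$, the market computes the plan of horizon $T-s$ from $X(s)$. It publishes the curve $\lambda_s(t)$, $t\ge s$, and carries out the first trade. We use only this market-clearing outcome, and not the iteration that finds it.

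5) *Coordinates.* Let $z$ be the delay operator, let $\xi=z+z^{-1}$, and write $g^*(z)=g(1/z)^\top$. A real polynomial $a$ is *stable* if $a(0)=1$ and $a$ has no zero in the closed unit disc. Put $a_j(z)=\det(I-zA_j)$. In companion coordinates,
$$X_j(t)=\big(W_j(t-1),\dots,W_j(t-r)\big)^\top,\qquad a_j(z)W_j=U_j+N_j .$$
Lower-case letters denote the corresponding variables in a plan. "Almost every economy" refers to Lebesgue measure on the parameters $(a_j,Q_j,R_j)$.

## III. The Inverse ISO Problem

The problem is to recover the economy from the curves $\lambda_0,\lambda_1,\dots$. We first specify what is to be recovered. With $\zeta(z)=(1,z,\dots,z^{r-1})^\top$, define
$$\phi_j(\xi)=R_ja_ja_j^*+\zeta^*Q_j\zeta,\qquad \Pi_j=\frac{\phi_j}{a_ja_j^*}.$$
Here $\phi_j$ is a polynomial in $\xi$ of degree at most $r$, positive on $[-2,2]$.

An agent that starts at rest and consumes a square-summable profile $u$ incurs the infinite-horizon cost $\frac1{4\pi}\int_0^{2\pi}\Pi_j|\hat u|^2$. Thus the Popov function $\Pi_j$ describes its cost as a function of consumption. We seek $\Pi_j$ rather than $Q_j$, because $Q_j$ also records the period to which a cost is booked.

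Prices do not change if agents are relabeled. They also do not change if all $(Q_j,R_j)$ are multiplied by $\kappa>0$ and all states and shocks are divided by $\kappa$.

**Definition 1.** Two economies are *equivalent with factor $\kappa>0$* if, after relabeling, $a_j'=a_j$ and $\phi_j'=\kappa\phi_j$ for all $j$.

The *revision* at time $s\ge1$ is the sequence $\lambda_s(s+t)-\lambda_{s-1}(s+t)$, $t\ge0$. Plans are linear in the state, and the tail of a plan is a plan. Hence the revision is the price curve of the plan of horizon $T-s$ from the *shock state*
$$w(-1)=N(s-1),\qquad w(-2)=\dots=w(-r)=0. \tag{1}$$

## IV. Key Questions and Goals

1) Do prices identify individual agents when no bid, trade, state or shock is observed?

2) Does a larger market need a longer record of prices?

3) When identification fails, how large is the ambiguity?

Section VIII addresses the first two questions. Sections IX and X address the third.

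## V. Related Works

In general equilibrium theory, aggregate excess demand is essentially unrestricted [3]. Restrictions appear once individual endowments are observed along with prices [4]. Chiappori, Ekeland, Kübler and Polemarchakis [5] showed that the map from individual endowments to equilibrium prices identifies preferences, and [6] gives a version with finite data. These are the closest results to ours, and they require the individual endowments. The corresponding quantities here are the private shocks, which are not observed.

Inverse optimal control goes back to Kalman [7]. Recent linear quadratic results cover unlabeled states of identical agents [8], mean and covariance trajectories [9], and receding-horizon actions [10]. All of them use observations of states or actions.

In power systems, rival offers [11] and market structure [12] have been inferred from market outcomes, and network topology from prices [13]. Ravi [14] re-identifies plants from anonymized bids and shows that aggregate bid data leak. Lu and Zhu [15] distinguish computing an output securely from ensuring that the output is safe to release. Our question is of the second kind. We know of no earlier theorem that identifies heterogeneous dynamic agents from prices alone.

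We borrow several techniques. Extracting exponentials from a sequence is Prony's method. Linearizing a rank-one condition through $2\times2$ minors is familiar from tensor decomposition [16]. The dimension count that reduces all experiments to a few generic ones follows Sontag [17].

## VI. A Modal Description of the Prices

A plan is characterized by its dynamics, the balance constraint, and costates $\pi_j$ with
$$R_ju_j(t)+\lambda(t)+B_j^\top\pi_j(t+1)=0,\qquad \pi_j(t)=Q_jx_j(t)+A_j^\top\pi_j(t+1) \tag{2}$$
for $0\le t<H$. The terminal condition is $\pi_j(H)=Q_jx_j(H)$, or square summability if $H=\infty$.

Apply $a_j^*$ to the first equation, and use $\operatorname{adj}(I-zA_j)B_j=\zeta(z)$ and $x_j(t+1)=\zeta(z)w_j(t)$. Together with balance, this gives
$$\phi_j(\xi)w_j(t)+a_j^*\lambda(t)=0\quad(0\le t<H-r), \tag{3}$$
$$\textstyle\sum_ja_j(z)w_j(t)=0\quad(0\le t<H). \tag{4}$$
For $H=\infty$, (3) says that the agent's convex cost plus payment is stationary in $w_j$. So every square-summable solution of (3)–(4) is a plan.

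Define
$$\chi(\xi)=\sum_ja_ja_j^*\prod_{k\ne j}\phi_k .$$
This polynomial is positive on $[-2,2]$ and has degree at most $n$. Its coefficient of $\xi^n$ is $\pm\prod_j(R_j\det A_j)\sum_jR_j^{-1}$.

Write $\xi(\mu)=\mu+1/\mu$. Let $\mathcal M$ be the set of *modes*, the solutions of $\chi(\xi(\mu))=0$, and let $\mathcal M_+$ consist of those with $|\mu|<1$.

**Lemma 1.** *(i) Every plan satisfies $\chi(\xi)\lambda(t)=0$ for $n\le t<H-n$.*

*(ii) If $\chi$ has $n$ distinct roots, every plan has the form*
$$\lambda(t)=\sum_{\mu\in\mathcal M}c_\mu\mu^t\quad(t\ge0),\qquad w_j(t)=\sum_{\mu\in\mathcal M}w_{j\mu}\mu^t\quad(t\ge-r),$$
*where*
$$\phi_j(\xi(\mu))\,w_{j\mu}=-a_j(\mu)\,c_\mu. \tag{5}$$
*The coefficients are linear in the initial state. As $H\to\infty$ they converge to those for $H=\infty$, which vanish outside $\mathcal M_+$.*

*Proof.* For (i), apply $\prod_k\phi_k(\xi)$ to (4) and substitute (3).

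In (ii), every $A_j$ is invertible. So (2), the dynamics and balance can be solved both forward and backward in time. The plan extends to a solution on $\mathbb Z$ that is a fixed linear function of $(x(0),\pi(0))$.

This solution satisfies (3)–(4) for all $t$. The determinant of that system of $M+1$ equations is $-\chi$, so $\chi(\xi)$ annihilates each component. This gives the expansions over the $2n$ distinct modes, and (3) gives (5).

Finally, $\pi(0)=P_Hx(0)$, where $P_H$ is the Riccati matrix of the regulator obtained by eliminating $u_M$. For a stable plant with positive definite control weight, $P_H\to P_\infty$ [18]. The plan for $H=\infty$ decays, so it uses only $\mathcal M_+$. ∎

**Assumption 1.** The polynomial $\chi$ has $n$ distinct roots, and none is a root of any $\phi_j$.

Under this assumption, put $h_j(\mu)=a_j(\mu)/\phi_j(\xi(\mu))$. Then
$$w_j(t)=-\sum_\mu c_\mu h_j(\mu)\mu^t. \tag{6}$$
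We record three consequences.

**(F1)** The first $2n$ entries of a price curve determine $c$, by a Vandermonde system. They therefore determine the state, by (6).

**(F2)** The $\phi_j$ have degree $r$ and are pairwise coprime, and $\phi_j$ is coprime to $a_ja_j^*$. Indeed, any common root would be a root of $\chi$.

**(F3)** If $\sum_j\beta_j/\Pi_j$ vanishes at all roots of $\chi$, then all $\beta_j$ are equal. Its numerator over $\prod_j\phi_j$ has degree at most $n$, and so equals $\beta\chi$ for a constant $\beta$. Hence $\sum_j(\beta_j-\beta)/\Pi_j=0$. By (F2), the functions $1/\Pi_j$ have disjoint nonempty sets of poles, so $\beta_j=\beta$.

## VII. Generic Economies and a Dominant Agent

By the argument principle, $\mu^n\chi(\xi(\mu))$ has exactly $n$ zeros in the open unit disc. Let $d$ be the monic polynomial with these zeros. No zero lies on the circle, so Cauchy's formula shows that the coefficients of $d$ are real analytic on the connected open set of economies with all $Q_j>0$. This gives the following principle.

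**(G)** A rational function of the parameters and the coefficients of $d$ that is defined and nonzero at one such economy is defined and nonzero at almost every economy.

Under Assumption 1, the functions on $\mathcal M_+$ form the algebra $\mathbb C[\mu]/(d)$. So (G) applies to determinants computed from $\mu$ and the $h_j$ in this algebra.

We will evaluate these determinants on one family. Take $a_j=\prod_{k=1}^r(1-\alpha_{jk}z)$ with all $\alpha_{jk}\in(0,1)$ distinct, $R_j=1$, and $Q_j=qI$ with $q>0$ small. Then $\phi_j=a_ja_j^*+rq$. The $2n$ roots of the polynomials $\phi_j$ and $a_ja_j^*$ are distinct, real and greater than $2$.

These properties persist nearby. Moreover, $a_j$ and $\phi_j$ can be perturbed independently: their leading coefficients determine $R_j$, and $Q\mapsto\zeta^*Q\zeta$ maps onto the polynomials in $\xi$ of degree less than $r$.

Put $\gamma_{1k}=\alpha_{1k}$. For $j\ge2$, define $\gamma_{jk}\in(0,1)$ by letting $\xi(\gamma_{jk})$ be the roots of $\phi_j$. Now divide the costs of agents $2,\dots,M$ by $\epsilon$, and let $\epsilon\downarrow0$. Then
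$$\epsilon^{M-1}\chi\longrightarrow a_1a_1^*\prod_{j\ge2}\phi_j .$$
The modes in $\mathcal M_+$ tend to the $n$ distinct points $\gamma_{jk}$, which we group by $j$. Assumption 1 holds for small $\epsilon$. It is a nonvanishing condition on polynomials in the parameters, so it holds for almost every economy.

The function $h_1$ does not depend on $\epsilon$. For $j\ge2$, $h_j$ tends to $0$ outside group $j$. On group $j$, the identity $\sum_ia_i(1/\mu)h_i(\mu)=0$ gives
$$h_j\to\frac1{\omega_{jk}},\qquad \omega_{jk}=-\frac{a_j(1/\gamma_{jk})}{a_1(1/\gamma_{jk})\,h_1(\gamma_{jk})}\ne0. \tag{7}$$

## VIII. The Case of Higher-Order Agents

Let $r\ge2$. Write $\mathcal P_m$ for the complex polynomials of degree at most $m$.

**Assumption 2.** Assumption 1 holds, together with the following.

(a) The $n$ functions $\xi^kh_j$, $0\le k<r$, are a basis of the functions on $\mathcal M_+$. Thus each $y\in\mathcal P_r$ has a unique expansion
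$$y(\mu)=\sum_j\ell_j(y)(\xi(\mu))\,h_j(\mu)\quad\text{on }\mathcal M_+,\qquad \ell_j(y)\in\mathcal P_{r-1}.$$

(b) The linear map $\mathcal R:\mathcal P_r\otimes\mathcal P_r\to(\wedge^2\mathcal P_{r-1})^M$ given by
$$\mathcal R(y\otimes\phi)=\big(\ell_j(y)\wedge(\phi\bmod\phi_j)\big)_{j=1}^M$$
is injective.

**Theorem 1.** *Let $r\ge2$. If $M\ge10$, almost every economy satisfies Assumption 2.*

*For any economy satisfying Assumption 2, there is a $T_0$ with the following property. Let $T_0\le T\le\infty$, let $X(0)$ be arbitrary, and let $(N(0),\dots,N(2r))$ have a joint density. Then, almost surely, every economy of $M$ agents of order $r$ that reproduces the first $4n+1$ entries of each of $\lambda_0,\dots,\lambda_{2r+1}$, from any initial state and shocks, is equivalent to the true economy with some factor $\kappa$. Its states and trades at these times are the true ones divided by $\kappa$.*

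The shocks need not be Gaussian or independent, and their law need not be known. The competing economy need not be generic.

The identification rests on a test for a single agent. Let $c^H(N)$ be the coefficient vector of the plan of horizon $H$ from the shock state (1) with $w(-1)=N$. For a function $f$ on $\mathcal M$, define
$$(\mathcal T_Hf)(N)=\Big(\sum_\mu c^H_\mu(N)f(\mu)\mu^{-k}\Big)_{k=2}^r .$$
By (1) and (6), $\mathcal T_Hh_j=0$. By Lemma 1, $\mathcal T_H\to\mathcal T_\infty$.

A *candidate* is a pair $(a,\phi)$ of real polynomials of degree at most $r$, with $a$ stable and $\phi$ nonzero at the roots of $\chi$. Its function is $f(\mu)=a(\mu)/\phi(\xi(\mu))$. It is *genuine* if $a=a_j$ and $\phi$ is a multiple of $\phi_j$, for some $j$.

> **Algorithm 1**
>
> 1. Find $\chi$, up to a factor, from the linear equations $\chi(\xi)\lambda(t)=0$, $n\le t<3n$, where $\lambda$ is the first revision.
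> 2. Expand each curve and each revision in the modes.
> 3. Find all candidates with $\sum_\mu c_\mu f(\mu)\mu^{-k}=0$ for $2\le k\le r$ and for the coefficients $c$ of each of the $2r+1$ revisions. These are the agents.
> 4. Scale their polynomials $\phi_j$ so that $\sum_j1/\Pi_j$ vanishes at the roots of $\chi$.
> 5. Read off states and trades from (6).

The proof uses two lemmas.

**Lemma 2.** *If $r\ge2$ and $M\ge10$, almost every economy satisfies Assumption 2.*

*Proof.* By (G) and continuity, it suffices to verify (a) and (b) in the limit of Section VII, for one choice of the underlying economy. Rescaling $\phi_j$ does not change remainders modulo $\phi_j$.

In the limit, the matrix of values of the functions $\xi^kh_j$ is block triangular. Its diagonal blocks are Vandermonde matrices with distinct nodes, multiplied by invertible diagonal matrices. This proves (a), and shows that the maps $\ell_j$ converge.

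The limiting $\ell_1(y)$ interpolates $y/h_1$ on group $1$. Hence the rational function
$$f_y(\mu)=y(\mu)-\ell_1(y)(\xi(\mu))\,h_1(\mu)$$
depends only on $y$ and on agent $1$.

The map $y\mapsto f_y$ is injective. If $f_y=0$, then
$$\mu^r\phi_1(\xi)\cdot y=\mu a_1\cdot\mu^{r-1}\ell_1(y)(\xi).$$
The polynomial $\mu^r\phi_1(\xi)$ has degree $2r$ and is coprime to $\mu a_1$. It therefore divides $\mu^{r-1}\ell_1(y)(\xi)$, which has degree at most $2r-2$. So $\ell_1(y)=0$, and $y=0$.

For $j\ge2$, (7) gives $\ell_j(y)(\xi(\gamma_{jk}))=\omega_{jk}f_y(\gamma_{jk})$. Use the values at the roots of $\phi_j$ as coordinates on $\mathcal P_{r-1}$. The components of $\mathcal R(y\otimes\phi)$ for $j\ge2$ are then
$$\omega_{jk}f_y(\gamma_{jk})\phi(\xi(\gamma_{jl}))-\omega_{jl}f_y(\gamma_{jl})\phi(\xi(\gamma_{jk})),\qquad k<l. \tag{8}$$

Keep agent $1$ fixed. The maximal minors of (8) are rational functions of $(\gamma_{jk},\omega_{jk})_{j\ge2}$. The attainable values of these variables contain an open set, because for fixed $\gamma$ the map $a_j\mapsto(\omega_{jk})_k$ is an affine bijection. It is therefore enough to make (8) injective at one point, whether attainable or not.

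Choose a set $\mathcal A\subset(0,1)$ of $r+1$ points, avoiding the poles of $h_1$, on which the values of $f_y$ determine $y$. The functionals
$$y\otimes\phi\mapsto f_y(\gamma)\phi(\xi(\gamma')),\qquad(\gamma,\gamma')\in\mathcal A\times\mathcal A,$$
are a basis of the dual of $\mathcal P_r\otimes\mathcal P_r$.

Let $m=\lfloor r/2\rfloor$. Set $\omega_{jk}=1$ for $k\le m$, and $\omega_{jk}=0$ otherwise. By choosing the $\gamma_{jk}$, one index $j$ in (8) supplies these functionals on any $m\times(r-m)$ rectangle in $\mathcal A\times\mathcal A$. The whole grid is covered by
$$\Big\lceil\frac{r+1}{m}\Big\rceil\Big\lceil\frac{r+1}{r-m}\Big\rceil\le9$$
rectangles. Agents $2,\dots,10$ thus make (8) injective. ∎

**Lemma 3.** *Under Assumption 2 there is an $H_0$ such that, for $H_0\le H\le\infty$, every candidate with $\mathcal T_Hf=0$ is genuine.*

*Proof.* The map $\mathcal T_\infty$ depends only on values on $\mathcal M_+$. We first show that its kernel there is the span of the $h_j$.

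For $H=\infty$, the complexified map from the state to $c\in\mathbb C^{\mathcal M_+}$ is injective by (6), and hence bijective. The functions $-\mu^{-k}h_j$, $1\le k\le r$, represent the state coordinates, so they form a basis. A function annihilates every $c^\infty(N)$ exactly when it has no component along any $\mu^{-1}h_j$.

Any $f$ can now be written as $\sum_jg_j(\mu)h_j$ with $\deg g_j<r$. If the largest of these degrees is $m\ge1$, then $\mu^{-m-1}f$ has such a component, and the test with $k=m+1$ fails. This proves the claim.

Next take a candidate with $\mathcal T_Hf=0$. Rescale $a$ and $\phi$ so that $\|\phi\|=1$ and $\max_{\mathcal M_+}|f|=1$. Put
$$\delta=\|\mathcal T_H-\mathcal T_\infty\|,\qquad\rho=\|\mathcal T_\infty f\|.$$
All constants below depend only on the true economy, and $\delta$ is taken small.

Since $a$ is real and has no zero in the closed disc, the maximum principle gives $|\mu^ra(1/\mu)|\le|a(\mu)|$ there. Hence $|f(1/\mu)|\le|\mu|^{-r}$ for $\mu\in\mathcal M_+$. Thus $f$ is uniformly bounded on $\mathcal M$, and $\rho=O(\delta)$.

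By the claim, $f=\sum_j\theta_jh_j+O(\rho)$ on $\mathcal M_+$, with $\|\theta\|$ bounded above and away from zero. Divide to get $\phi=\kappa_j\phi_j+\psi_j$ with $\deg\psi_j<r$, and put
$$y=a-\sum_j\theta_j\kappa_ja_j .$$
Multiplying the expansion of $f$ by $\phi$ gives $y=\sum_j\theta_j\psi_jh_j+O(\rho)$ on $\mathcal M_+$. Therefore
$$\ell_j(y)=\theta_j\psi_j+O(\rho). \tag{9}$$
Taking wedge products with $\psi_j$ gives $\mathcal R(y\otimes\phi)=O(\rho)$. By injectivity, $y=O(\rho)$. Then (9) gives $\theta_j\psi_j=O(\rho)$ for all $j$.

Choose $j$ with $|\theta_j|$ largest. Then $\phi=\kappa_j\phi_j+O(\rho)$, and $|\kappa_j|$ is bounded away from zero. For $i\ne j$,
$$\psi_i=\kappa_j(\phi_j\bmod\phi_i)+O(\rho)$$
is bounded away from zero by (F2). So $\theta_i=O(\rho)$, and $a=\theta_j\kappa_ja_j+O(\rho)$.

These estimates on $a$ and $\phi$ show that $f-\theta_jh_j=O(\rho)$ on all of $\mathcal M$. Consequently
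$$\rho=\|(\mathcal T_\infty-\mathcal T_H)(f-\theta_jh_j)\|=O(\delta\rho).$$
For small $\delta$ this forces $\rho=0$. Every error term then vanishes, so the candidate is genuine. ∎

*Proof of Theorem 1.* The first assertion is Lemma 2. For the second, we begin by removing two null sets of shocks.

Let $F$ be the closed-loop matrix for $H=\infty$. For $\mu\in\mathcal M_+$, the functional $x\mapsto c_\mu$ is a nonzero left eigenvector of $F$. Since $F$ is a block companion matrix, the shock states and their images under powers of $F$ span the state space. Hence $N\mapsto c^\infty_\mu(N)$ is nonzero, and so is $N\mapsto c^H_\mu(N)$ for large $H$.

Choose $T_0$ so that every $H\ge T_0-2r-1$ has this property and exceeds $\max(H_0,4n)$. Almost surely, the first revision then has $c_\mu\ne0$ for all $\mu\in\mathcal M_+$.

The non-genuine candidates with $\|\phi\|=1$ form a semialgebraic set of dimension at most $2r$. By Lemma 3, each of them passes the test at time $s$ only if $N(s-1)$ lies in a proper subspace of $\mathbb R^M$.

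A semialgebraic set has dimension at most that of its projection plus that of its largest fibre, and projection does not raise dimension [19]. So the shock sequences for which some non-genuine candidate passes all $2r+1$ tests form a set of dimension at most
$$2r+(2r+1)(M-1)=(2r+1)M-1 .$$
This is a null set.

Fix shocks outside these two sets, and let a primed economy reproduce the data. Apply Lemma 1(i) to its first revision for $n\le t<3n$. A Vandermonde argument gives $\chi'(\xi(\mu))c_\mu=0$ for all $\mu\in\mathcal M$. Thus $\chi'$ vanishes at all $n$ roots of $\chi$, and is a nonzero multiple of $\chi$.

Lemma 1(ii) now applies to the primed economy, with the same modes and the same price coefficients. For the first revision and $\mu\in\mathcal M_+$, the right side of (5) is nonzero, because $a_i'$ is stable. Hence $\phi'_i(\xi(\mu))\ne0$. The primed economy therefore satisfies Assumption 1, and each $(a'_i,\phi'_i)$ is a candidate.

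By (1) and (6) for the primed economy, each of these candidates passes all the tests. So each is genuine. By (F2), different primed agents match different true agents. After relabeling, $a_j'=a_j$ and $\phi_j'=\kappa_j\phi_j$ with $\kappa_j>0$.

Since $\chi'$ is a multiple of $\chi$, the sum $\sum_j1/(\kappa_j\Pi_j)$ vanishes at the roots of $\chi$. By (F3), all $\kappa_j$ equal one number $\kappa$. Finally $h_j'=h_j/\kappa$, so (F1) and (6) give the assertion about states and trades. ∎

Once the agents are known, (F1) lets the bystander recover all their states from each later curve that has at least $2n$ entries.

## IX. The Case of First-Order Agents

When $r=1$, every state is a shock state and the test above is empty. We therefore give the bystander statistical information.

In this section and the next, $T=\infty$ and the $N_j(t)$ are independent $\mathcal N(0,\sigma_j^2)$ variables. The numbers $\sigma_j>0$ count among the parameters. The revisions are then independent and identically distributed, and we call their distribution the *price law*.

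Write $a_j=1-\alpha_jz$. A first-order economy has the $4M$ parameters $(\alpha_j,Q_j,R_j,\sigma_j)$.

**Theorem 2.** *Let $r=1$ and $M\ge2$. For almost every economy, the economies of $M$ first-order agents with the same price law form, near it, a manifold of dimension three. Every such economy, near or not, is determined up to labels and scale by a symmetric $2\times2$ matrix $S$, through (11) and (12) below.*

*Proof.* We may suppose Assumption 1. Use the normalized states $w_j(t-1)/\sigma_j$, and write plans as $x(t+1)=Fx(t)$, $\lambda(t)=bx(t)$. The matrix $F$ has spectrum $\mathcal M_+$, so it is invertible. The pair $(b,F)$ is observable by (F1).

We have $\phi_j=R_j\alpha_j(\eta_j-\xi)$, where the numbers $\eta_j=(1+\alpha_j^2+Q_j/R_j)/\alpha_j$ are distinct by (F2). Define
$$E=\operatorname{diag}(\eta_j),\quad A=\operatorname{diag}(\alpha_j),\quad \Lambda=\begin{pmatrix}bF^{-1}\\b\end{pmatrix},\quad \Gamma_j=\frac{(1,\,-\alpha_j)}{\sigma_jR_j\alpha_j},$$
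and let $\Gamma$ be the $M\times2$ matrix with rows $\Gamma_j$. By observability, $\Lambda$ has rank two. Equations (3) and (4) become
$$F+F^{-1}=E+\Gamma\Lambda,\qquad\sigma^\top(F-A)=0. \tag{10}$$
On the mode $\mu$, the trade $u_j$ has coefficient $-c_\mu/\Pi_j(\mu)$. So by (F3), $\sigma$ spans the left kernel of $F-A$.

*Necessity.* A revision is the sequence $(bF^kZ)_{k\ge0}$, with $Z$ standard normal. If a primed economy has the same law, equality of Gram matrices gives $b'F'^k=bF^kO^\top$ for all $k$ and some orthogonal $O$. By observability, $O$ is unique and continuous in the primed economy, and $F'=OFO^\top$. The primed economy satisfies Assumption 1, by the argument in the proof of Theorem 1.

Comparing (10) for the two economies gives
$$O^\top E'O-E=(\Gamma-O^\top\Gamma')\Lambda .$$
The left side is symmetric and $\Lambda$ has rank two. Hence there is a unique symmetric $S$ with
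$$E'=O(E+\Lambda^\top S\Lambda)O^\top,\qquad\Gamma'=O(\Gamma-\Lambda^\top S). \tag{11}$$
Balance requires
$$\sigma'^\top(OFO^\top-A')=0. \tag{12}$$

The diagonal entries of $E'$ are distinct, so $S$ determines the rows of $O$ up to order and sign. The signs are fixed by $\Gamma'_{j2}<0$. Then (11) determines $\alpha_j'$, $\eta_j'$ and $\sigma_j'R_j'$, and (12) determines $\sigma'$ up to scale.

*Sufficiency.* For small $S$, let $O(S)$ be the orthogonal matrix near $I$ that makes $E'$ in (11) diagonal. It is analytic in $S$. Put $\alpha_j'=-\Gamma'_{j2}/\Gamma'_{j1}$ and
$$\Delta(S)=\det(OFO^\top-A').$$
If $\Delta(S)=0$, then (12) has a solution $\sigma'$ near $\sigma$, unique up to scale. Define $R_j'$ and $Q_j'$ from $\Gamma'$ and $E'$. By continuity, these parameters form an economy. The pair $(OFO^\top,bO^\top)$ satisfies its equations (10), and so generates its plans. Its price law is therefore the given one.

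Locally, then, the set in question is homeomorphic to $\{\Delta=0\}\times\mathbb R$. It remains to show that $\nabla\Delta(0)\ne0$ for almost every economy.

*Nondegeneracy.* Differentiate along $S=tI$ at $t=0$. The derivative $K=\dot O$ has zero diagonal, and
$$K_{ij}=\frac{(\Lambda^\top\Lambda)_{ij}}{\eta_i-\eta_j},\qquad\dot\Gamma=K\Gamma-\Lambda^\top,\qquad\dot\alpha_i=-\frac{\dot\Gamma_i(\alpha_i,1)^\top}{\Gamma_{i1}}.$$
Let $\nu$ span the right kernel of $F-A$. Then $\dot\Delta$ is a nonzero multiple of
$$\sigma^\top(KF-FK-\dot A)\nu=\sum_i\sigma_i\Big(\sum_jK_{ij}(\alpha_j-\alpha_i)\nu_j-\dot\alpha_i\nu_i\Big).$$
As $\sigma$ varies, column $i$ of $\Lambda$ scales as $\sigma_i$, while $\Gamma_i$ and $\nu_i$ scale as $1/\sigma_i$. The sum therefore equals $\sum_i\sigma_i^2g_i$, where $g_i$ is the bracket at $\sigma=(1,\dots,1)$.

Evaluate $g_1$ in the limit of Section VII. The matrices $F$, $\Lambda$ and $K$ converge, and $\Gamma_j\to0$ for $j\ge2$. For $j\ge2$, row $j$ of $F-A$ tends to $(\gamma_{j1}-\alpha_j)e_j^\top\ne0$, so we may take $\nu\to e_1$.

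In the limit, $e_1$ is the eigenvector for the mode $\alpha_1$, and $\Lambda e_1$ is a nonzero multiple of $(1,\alpha_1)^\top$. Hence $g_1$ tends to a nonzero multiple of $2\alpha_1$.

Taking $\epsilon$ small, and then $\sigma_2,\dots,\sigma_M$ small, gives one economy with $\dot\Delta\ne0$. Principle (G) and the implicit function theorem complete the proof. ∎

## X. Agents of Unrestricted Order

We finally remove the bound on the order. Let $p=(p_1,\dots,p_M)$ be a row of linearly independent real rational functions, with $p(0)=0$ and no poles in the closed unit disc. It defines a *stable rational price law of rank $M$*, in which the revision has generating function $p(z)Z/z$, with $Z$ standard normal.

**Theorem 3.** *Every such law is the price law of a family of economies of $M$ agents, of sufficiently high order, indexed by a nonempty open subset of $\mathbb R^{M(M+3)/2}$. No two members have the same unordered list of pairs $(\Pi_j,\sigma_j)$.*

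*Proof.* We use spectral factorization [20], [21]. A real rational matrix $\Omega=\Omega^*$ that is positive definite on the unit circle can be written as $\Phi^*\Phi$, where $\Phi$ and $\Phi^{-1}$ are real rational with no poles in the closed disc. With the normalization $\Phi(0)=\Phi(0)^\top>0$, the factor is unique and depends continuously on $\Omega$ in the Wiener norm.

Take a symmetric $D$ near $\operatorname{diag}(1,2,\dots,M)$, and a small nonzero $v\in\mathbb R^M$ with direction near that of $\mathbf 1=(1,\dots,1)^\top$. The pairs $(D,v)$ are our indices. Factor
$$D-vp-p^*v^\top=\Phi^*\Phi .$$
Choose an orthogonal $O$ near $I$ that makes $O^\top\Phi(0)O$ diagonal. Replace $(p,v,D,\Phi)$ by $(pO,O^\top v,O^\top DO,O^\top\Phi O)$. This preserves the factorization and the price law.

The factor $\Phi$ is uniformly close to a constant positive diagonal matrix. So the entries of the row $L=v^\top\Phi^{-1}$ have no zeros in the closed disc, and $v>0$. Define
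$$\Pi_j=1/(L_jL_j^*),\qquad\sigma_j=v_j .$$

These define agents of our model. Write $L_j=a_j/g_j$ in lowest terms, with $a_j$ stable. For small $R_j>0$, the Laurent polynomial $g_jg_j^*-R_ja_ja_j^*$ is positive on the circle. By the Fejér–Riesz theorem it equals $q_jq_j^*$ for a real polynomial $q_j$. Take $r$ larger than all these degrees, and let $Q_j$ be the outer product of the coefficient vector of $q_j$.

Put $Y=\operatorname{diag}(L)\Phi$ and $\Pi=\operatorname{diag}(\Pi_j)$. Then
$$Y(0)=\operatorname{diag}(\sigma),\qquad\mathbf 1^\top Y=\sigma^\top,\qquad\Pi Y+\mathbf 1p=(Y^*)^{-1}(D-p^*v^\top).$$
On the circle, the last expression contains no positive powers of $z$.

Fix $j$, and take the sequences with generating functions $w_i=Y_{ij}/a_i$ and $\lambda=p_j$. By the first identity, their state at time $1$ is the shock state for $N=\sigma_je_j$. The second identity gives (4) for $t\ge1$. The third, multiplied by $a_i^*$, gives (3) for $t\ge1$. These sequences are square summable, so they are the plan following that shock. The price law is thus the required one.

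Finally, the list $(\Pi_j,\sigma_j)$ determines $Y$ and the rotated response $\tilde p=pO$. Since the $p_j$ are independent, it determines $O$. It therefore determines the original indices
$$v=O\sigma,\qquad D=O\big(Y^*\Pi Y+\sigma\tilde p+\tilde p^*\sigma^\top\big)O^\top .$$
Both expressions are unchanged by relabeling the agents. ∎

By (F1), the price law of any economy satisfying Assumption 1 is of this kind. So some bound on the order of the competing economy is necessary in Theorem 1.

## XI. Concluding Remarks

We have asked whether the prices that coordinate LQG agents also disclose them. For generic economies of at least ten agents with a known common order $r\ge2$, over a long horizon, exact prices do so within $2r+2$ periods, up to labels and scale. Encrypting the bids does not prevent this, and adding agents does not increase the number of curves needed.

These are results on identifiability. Recovering many exponentials is badly conditioned, and we have not bounded the precision that Algorithm 1 requires. Rounded or perturbed prices may therefore offer real protection. We do not claim that the numbers $10$ and $2r+2$ are the smallest possible, and economies with agents of different orders remain to be treated.
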